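# A half-exponential barrier for locally adaptive regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Locally adaptive estimators such as LASER match the error of the ideal local bandwidth at one prescribed confidence level, at the cost of a factor $\log n$ in the variance. We determine how far such guarantees can be improved. Call a function $H$ attainable if a single estimator, for every signal and every $t\ge1$, obeys the local bound with $t$ in place of $\log n$ outside an expected fraction $1/H(t)$ of the design points. For Gaussian noise, we characterize the attainable functions by an integral test. Exponential and stretched exponential functions all fail the test. The boundary lies at half-exponential growth, $H(H(t))=e^t$. We also show that every estimator with the guarantee of LASER pays the full logarithm on a positive fraction of the domain, and we find the order of this fraction.

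## 1. Introduction

### 1.1. Local adaptivity: the role of the confidence level

A locally adaptive regression method should be nearly as accurate, at each location, as a local fit with the best bandwidth for that location. We study what "nearly" can mean in the model
$$y_i=\theta_i+\sigma\epsilon_i,\qquad \theta_i=f(i/n),\qquad 1\le i\le n,$$
where the $\epsilon_i$ are independent standard Gaussian variables and $\sigma$ is known.

Fix a degree $r\ge0$. For an integer interval $I$, let $\omega_\theta(I)$ be the sup-norm distance on $I$ between $\theta$ and the polynomials of degree at most $r$. Put $I(i,h)=\{1\le j\le n:|j-i|\le h\}$. Following Goldenshluger and Nemirovski [14], we use the benchmark
$$\psi_i(\theta,t)=\min_{h\ge0}\Big\{\omega_\theta(I(i,h))+\sigma\sqrt{t/|I(i,h)|}\Big\},\qquad t\ge1.$$
An oracle that fits a polynomial on the minimizing window has error at most $C(r)\psi_i(\theta,t)$ with probability at least $1-e^{-t}$. Suppose $f$ has Hölder smoothness $\alpha\le r+1$ and coefficient $L$ within distance $s<1$ of $i/n$. Then Taylor's theorem gives
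$$\psi_i(\theta,t)\le 2L^{\frac1{2\alpha+1}}\Big(\frac{\sigma^2t}{n}\Big)^{\frac{\alpha}{2\alpha+1}}+\sigma\sqrt{\frac t{ns}}.\tag{1}$$

Chatterjee, Goswami and Mukherjee [9] bound the error of their estimator LASER by $C(r)$ times the right side of (1) at $t=\log n$. Their bound holds with probability $1-n^{-2}$, simultaneously in $i$, $s$ and $\alpha$. It says nothing sharper about a typical point, and a higher confidence level requires a different tuning. The following definition covers improvements in both directions.

**Definition.** A *profile* is a nondecreasing function $H:[1,\infty)\to[1,\infty)$. It is *attainable with constant $K\ge1$* if for every $n$ there is an estimator $\hat\theta$ such that
$$\frac1n\sum_{i=1}^n\mathbb P_\theta\big(|\hat\theta_i-\theta_i|>K\psi_i(\theta,t)\big)\le\frac1{H(t)}\qquad\text{for all }\theta\in\mathbb R^n,\ t\ge1.\tag{2}$$
It is *attainable* if this holds for some $K$.

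The oracle suggests $H(t)=e^t$. The correct answer is much smaller.

### 1.2. From a single plateau to a functional inequality

Here is an informal version of the obstruction. Compare a signal that vanishes on a block of $N$ points with one that has a plateau of width $Nt/u$ in the middle of the block. Give the plateau a height of order $K\sigma\sqrt{u/N}$.

Reporting a plateau that is absent violates the error bound at level $u$. Missing a plateau that is present violates it at level $t$. The Kullback–Leibler divergence between the two signals is only of order $K^2t$. So if $\log H(u)$ is much larger than $K^2t+\log(u/t)$, the estimator must miss the plateau. It then fails at level $t$ on a fraction $t/u$ of the block, and (2) forces $u\gtrsim tH(t)$. This suggests
$$H(tH(t))\le e^{CK^2t}.$$
The profile is composed with itself because it bounds both a probability and a length. We prove that this constraint, summed over scales, is the only one.

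### 1.3. Our contributions vis-à-vis related works

The logarithmic cost of adaptation at a fixed point goes back to Lepski [16] and Brown and Low [3]. Local guarantees with a logarithmic factor appear in [9, 13, 14, 17, 18]. Xu, Cai and Tan [20] recently obtained one for CART, with a threshold that depends on the confidence level.

The closest lower bounds known to us are those of Cai and Low. They study probabilistic error at a point [5, 7] and risk over shrinking neighbourhoods [6]. Cai, Low and Zhao [8] show that global and pointwise optimality conflict on Besov balls whose two minimax rates differ. On the other hand, block thresholding [4] combines log-free mean squared error with pointwise adaptation over fixed neighbourhoods. These results concern particular losses, whereas (2) concerns the entire distribution of the normalized error.

Estimators valid at many confidence levels were studied for the mean by Devroye, Lerasle, Lugosi and Oliveira [10], and for regression with known smoothness by Ben-Hamou and Guyader [1].

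Our main contributions are as follows.

- We give a necessary and sufficient condition for an arbitrary profile to be attainable, and locate the boundary at half-exponential growth.
- We show that the best $L^q$-norm of the error divided by $\psi_i(\theta,1)$ is of order $q$. The oracle achieves order $\sqrt q$.
- We show that a guarantee like that of LASER, with constant $K$, forces the full logarithm on a fraction of order $K^{-2}$ of the domain. This order is sharp.

Several ingredients are classical. The lower bound uses the change of measure of [3, 16] and Assouad's randomization. The estimator borrows the local discrepancy viewpoint of [9], the nested intervals of [14], and thresholded test statistics in the spirit of [11, 12, 19]. Its analysis uses a Calderón–Zygmund selection of maximal dyadic intervals.

### 1.4. Outline

Section 2 describes the estimator and states the results. Section 3 proves the characterization, and Section 4 proves the remaining results. Section 5 discusses limitations.

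### 1.5. Notation and conventions

Write $[n]=\{1,\dots,n\}$. For an interval $I\subset[n]$, let $S_I\subset\mathbb R^I$ be the space of polynomial vectors of degree at most $r$. Let $\Pi_Iv$ be the orthogonal projection onto $S_I$ of the restriction of $v$ to $I$. The Euclidean norm is $\|\cdot\|$, and $\bar\Phi$ is the standard Gaussian upper tail.

We always write $g=\log H$ and $\mathcal U=\{1,2,4,\dots\}$. Constants $c,C$ may change between occurrences, and are absolute unless a dependence is displayed. We often use that $\psi_i(\theta,t)\le\psi_i(\theta,\lambda t)\le\sqrt\lambda\,\psi_i(\theta,t)$ for $\lambda\ge1$. In constructions and proofs we rescale so that $\sigma=1$.

## 2. Description of the estimator and risk bounds

### 2.1. Formal description of the method

Let $n$ be a power of two; general $n$ is treated in Section 3. Choose $\beta=\beta(r)\ge1$ such that
$$\|v\|_\infty\le\beta\|v\|/\sqrt{|I|}\qquad\text{for all intervals }I\text{ and }v\in S_I\tag{3}$$
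(see §3.1). Set $M=2^{16}(r+1)\beta^2$ and $C_1=8\beta\sqrt M$.

Given a profile $H$, put $\gamma(u)=1+\log u+g(u)$. For $u\in\mathcal U$ and an integer $m\ge0$, define the following functions of $(u,m)$:
$$G=\gamma(u)+m,\qquad \pi=2^{-m}G,\qquad z=\bar\Phi^{-1}(\pi\wedge\tfrac12),\qquad a=2\beta\sqrt{u2^{-m}}.$$
Both $G$ and $z$ are nondecreasing in $m$.

Let $A\subset[n]$ be a dyadic interval with $|A|\ge2^m$. Choose an orthonormal basis of $S_Q$ for each of its $2^m$ dyadic sub-intervals $Q$ of depth $m$. Let $\mathcal E_m(A)$ be the union of these bases, extended by zero. Our discrepancy measure is
$$T(A,u,m)=\Big(\sum_{e\in\mathcal E_m(A)}\big(|\langle y-\Pi_Ay,e\rangle|-a-z\big)_+^2\Big)^{1/2}.$$
Say that $A$ is *rejected at level $u$* if $T(A,u,m)>4\sqrt{(r+1)G}$ for some $m\le\log_2|A|$. Let $R(A)$ be the largest such $u\in\mathcal U$, or $0$ if there is none. It is finite because $T=0$ for large $u$. For $i\in A$, define the band
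$$B_A(i)=\Big\{x\in\mathbb R:\ |x-(\Pi_Ay)_i|\le C_1\sqrt{R(A)/|A|}\Big\}.$$

To compute $\hat\theta_i$, start from $y_i$. Visit the dyadic intervals $A\ni i$ from the smallest to the largest, and each time move to the nearest point of $B_A(i)$.

### 2.2. Connection to LASER

LASER also measures the departure of $y$ from a polynomial fit. It searches for one offending sub-interval, and accepts or discards the window using one threshold. Our statistic pools many sub-intervals, so it can detect features too weak to be located individually. Its output $R(A)$ is graded: the stronger the evidence of roughness, the further the estimate may move from the fit on $A$.

### 2.3. Attainable risk bounds

For a profile $H$, define
$$\kappa_0(H)=\sup_{t\ge1}\frac{\log H(tH(t))}{t},\qquad \kappa(H)=\sup_{t\ge1}\ H(t)\int_{tH(t)}^\infty\frac{\log H(u)}{u^2}\,du .$$
Monotonicity gives $\kappa_0\le\kappa$.

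**Theorem 1 (Attainable profiles).** *Fix $r\ge0$. A profile $H$ is attainable if and only if $\kappa(H)<\infty$. More precisely:*

*(a) If $H$ is attainable with constant $K$, then $\kappa_0(H)\le CK^2$ and $\kappa(H)\le CK^2\log(2K)$.*

*(b) If $\kappa(H)<\infty$, then $H$ is attainable with constant $C(r)\sqrt{1+\kappa(H)}$.*

To identify the boundary, define $\mathsf E:[0,\infty)\to(0,\infty)$ by
$$\mathsf E(x)=x+\tfrac12\ \text{ on }[0,\tfrac12],\qquad \mathsf E(x)=e^{x-1/2}\ \text{ on }[\tfrac12,1],\qquad \mathsf E(e^x)=e^{\mathsf E(x)}\ \text{ for }x\ge0.$$
This is an elementary solution of the classical equation $\mathsf E(\mathsf E(x))=e^x$ (see [15]).

**Corollary 2 (Half-exponential barrier).** *Let $v:[1,\infty)\to[1,\infty)$ be nondecreasing. The profile $\mathsf E(t\,v(t))$ is attainable if and only if $v$ is bounded.*

**Corollary 3 (Moments).** *For every $q\ge1$,*
$$cq\le\sup_n\,\inf_{\hat\theta}\,\sup_\theta\Big(\frac1n\sum_{i}\mathbb E_\theta\frac{|\hat\theta_i-\theta_i|^q}{\psi_i(\theta,1)^q}\Big)^{1/q}\le C(r)\,q .$$

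Our last result concerns the simultaneous guarantee
$$\mathbb P_\theta\big(|\hat\theta_i-\theta_i|\le K\psi_i(\theta,\log n)\text{ for all }i\big)\ge1-n^{-2}\qquad\text{for all }\theta.\tag{4}$$

**Theorem 4 (Cost of a simultaneous guarantee).**

*(a) Fix $\alpha,L,\sigma>0$ and $K\ge1$. For all large $n$, there are a function $f_n$ with Hölder smoothness $\alpha$ and coefficient at most $L$ on $[0,1]$, and a set $D_n\subset[n]$ with $|D_n|\ge c(\alpha)n/K^2$, having the following property. Under $f_n$, every estimator satisfying (4) has*
$$\min_{i\in D_n}|\hat\theta_i-\theta_i|\ge c(\alpha)L^{\frac1{2\alpha+1}}\Big(\frac{\sigma^2\log n}{n}\Big)^{\frac\alpha{2\alpha+1}}$$
*with probability tending to one.*

*(b) For $n\ge3$ and $K\ge C(r)$, some estimator satisfies both (4) and*
$$\sup_\theta\frac1n\sum_i\mathbb P_\theta\big(|\hat\theta_i-\theta_i|>C(r)\psi_i(\theta,\log K)\big)\le C(r)K^{-2}.$$

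A few comments are in order.

- Substitution in Theorem 1 shows that $\exp((\log t)^k)$ is attainable for every $k\ge1$. The profile $\exp(t^\varepsilon)$ is attainable for no $\varepsilon>0$.
- If $H(t)/t$ is nondecreasing, then $\kappa\le2\kappa_0$ (see §4.1). For such profiles the least constant $K$ is of order $\sqrt{1+\kappa_0(H)}$.
- The proof of Theorem 4(a) uses (4) only through windows on which $f$ vanishes. On such windows it is implied by the main theorem of [9]. Hence LASER, and any other estimator satisfying that theorem, has worst-case mean squared error at least of order $(\log n/n)^{2\alpha/(2\alpha+1)}$ on a Hölder ball. The minimax rate has no logarithm, and knowing $\alpha$ and $L$ does not remove this loss.

## 3. Proof of the main result

Stages 1 and 2 prove part (a) of Theorem 1. Stages 3 and 4 prepare part (b). The standard facts (12)–(15) are collected in §3.1.

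**Stage 1: Plateaus at many scales.** Suppose $H$ is attainable with constant $K$, and put $\rho=400K^2$.

**Proposition 5.** *Let $t\ge1$. Let $(u_\ell,p_\ell)_{1\le\ell\le k}$ satisfy $u_1\ge1$, $u_{\ell+1}\ge\rho u_\ell$, $\sum_\ell p_\ell\le1/10$ and*
$$\max\Big\{\frac t{u_\ell},\,32e^{-g(u_\ell)/2}\Big\}\le p_\ell\le\frac{g(u_\ell)}{288K^2u_\ell}.$$
*Then $\sum_\ell p_\ell\le16/H(t)$.*

*Proof.* Put $N_\ell=8^\ell N_0$ and $n=N_k$. Take the integer $N_0$ so large that each interval $[p_\ell N_\ell,2p_\ell N_\ell]$ contains a multiple $w_\ell$ of $4$. Split $[n]$ into consecutive *blocks of level $\ell$*, of length $N_\ell$. The central $w_\ell$ points of a block form its *slot*, and the central $w_\ell/2$ points form its *core*.

Call a block *clean* if it meets no slot of a higher level. A slot of level $j$ meets at most $w_j/N_\ell+2$ blocks of level $\ell$. So the proportion of level-$\ell$ blocks that are not clean is at most
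$$\sum_{j>\ell}\Big(\frac{w_j}{N_j}+\frac{2N_\ell}{N_j}\Big)\le\frac15+\frac27<\frac12 .$$
Let $D_\ell$ be the union of the cores of the clean blocks of level $\ell$. These sets are disjoint, and $|D_\ell|\ge np_\ell/4$.

Put $a_\ell=6K\sqrt{2u_\ell/N_\ell}$. Then $a_{\ell+1}\ge7Ka_\ell$, so $\sum_{j<\ell}a_j\le a_\ell/(6K)$. Give each slot $S$ an independent fair bit $\zeta_S\in\{0,1\}$, and consider the random signal
$$\theta=\sum_\ell a_\ell\sum_{S\text{ of level }\ell}\zeta_S\mathbf 1_S .$$

For $i\in D_\ell$, obtain $\theta^{i,0}$ and $\theta^{i,1}$ by setting the bit of the level-$\ell$ slot containing $i$ to $0$ and to $1$. The window $I(i,N_\ell/4)$ lies in the block of $i$, and $I(i,w_\ell/4)$ lies in its slot. Since the block is clean and $t/w_\ell\le u_\ell/N_\ell$,
$$K\psi_i(\theta^{i,0},u_\ell)\le\frac{a_\ell}6+K\sqrt{\frac{2u_\ell}{N_\ell}}=\frac{a_\ell}3,\qquad K\psi_i(\theta^{i,1},t)\le\frac{a_\ell}6+K\sqrt{\frac{2t}{w_\ell}}\le\frac{a_\ell}3 .$$
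Moreover, $\|\theta^{i,1}-\theta^{i,0}\|^2=a_\ell^2w_\ell\le144K^2u_\ell p_\ell\le g(u_\ell)/2$.

Let $E_i=\{|\hat\theta_i-\theta^{i,1}_i|\le a_\ell/3\}$. For $j=0,1$, let $P_{\ell,j}$ be the average of $\mathbb P_{\theta^{i,j}}(E_i)$ over $i\in D_\ell$ and over the bits. Under $\theta^{i,0}$, the event $E_i$ violates the error bound at level $u_\ell$. Averaging (2) over the bits therefore gives $|D_\ell|P_{\ell,0}/(2n)\le e^{-g(u_\ell)}$. By (13) and Jensen's inequality,
$$P_{\ell,1}^2\le e^{g(u_\ell)/2}P_{\ell,0}\le 8e^{-g(u_\ell)/2}/p_\ell\le\tfrac14 .$$
Under $\theta^{i,1}$, the complement of $E_i$ violates the bound at level $t$. Averaging (2) once more,
$$\frac1{H(t)}\ge\sum_\ell\frac{|D_\ell|}{2n}(1-P_{\ell,1})\ge\frac1{16}\sum_\ell p_\ell.\qquad\square$$

**Stage 2: Necessity of the integral test.** First take $n=1$ and the signals $0$ and $3K\sqrt t$. By (2) and (13), $(1-1/H(t))^2\le e^{9K^2t}/H(t)$. Hence
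$$g(t)\le11K^2t\qquad(t\ge1).\tag{5}$$

Now fix $t$ with $H(t)\ge200$. Put $U=tH(t)$ and let $v\ge U$. We claim that
$$\sum_{\ell\ge0}\frac{g(v\rho^\ell)}{v\rho^\ell}\le\frac{CK^2}{H(t)}.\tag{6}$$
Call $u=v\rho^\ell$ *active* if $g(u)\ge288K^2t+2\log(32u)$. The inactive terms sum to at most $C(K^2t+\log U)/U$. By (5), this is at most $CK^2/H(t)$.

For an active $u$, Proposition 5 allows every $p$ between $t/u$ and $g(u)/(288K^2u)$. The lower endpoints sum to at most $2/H(t)$. Suppose that finitely many upper endpoints summed to more than $16/H(t)$. We could then choose the corresponding $p$'s with sum in $(16/H(t),1/10]$, contradicting the proposition. This proves (6).

Taking the first term of (6) at $v=U$, and separately integrating (6) against $dv/v$ over $[U,\rho U]$, we obtain
$$g(tH(t))\le CK^2t,\qquad H(t)\int_{tH(t)}^\infty\frac{g(u)}{u^2}\,du\le CK^2\log\rho.\tag{7}$$

It remains to prove (7) when $H(t)<200$. The first inequality follows from (5). For the second, it suffices to bound $\int_1^\infty g(u)u^{-2}du$ by $CK^2\log\rho$. This is immediate if $H<200$ everywhere. Otherwise choose $t_1$ with $H(t_1)\ge200$ and $H<200$ on $[1,t_1/2)$, and put $U_1=t_1H(t_1)$. The integral is at most
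$$\log200+\frac{2g(U_1)}{t_1}+\int_{U_1}^\infty\frac{g(u)}{u^2}\,du,$$
and (7) at $t_1$ applies. Part (a) follows.

**Remark 6.** The bound $\kappa_0\le CK^2$ needs only (5) and the case $k=1$ of Proposition 5. In those arguments the signal is constant on every window used. So this bound remains true if $\psi_i(\theta,t)$ in (2) is replaced by the larger quantity $\sqrt t\,\psi_i(\theta,1)$.

**Stage 3: Level and power of the tests.** Until the final reduction, assume that $\kappa(H)\le1$ and that $n$ is a power of two. Then $g(t)\le g(tH(t))\le t$. Since $\int_U^\infty(1+\log u)u^{-2}du=(2+\log U)/U$, we get
$$\int_{tH(t)}^\infty\frac{\gamma(u)}{u^2}\,du\le\frac4{H(t)},\qquad\gamma(tH(t))\le4t.\tag{8}$$
The definition of $\gamma$ also gives
$$\sum_{u\in\mathcal U,\,u\ge t}(1+\log_2u)\,e^{-\gamma(u)}\le\frac2{H(t)}.\tag{9}$$

Fix $\theta$. Given $(A,u,m)$, put $\eta=\theta-\Pi_A\theta$ on $A$. For $e\in\mathcal E_m(A)$, put $\mu_e=\langle\eta,e\rangle$ and $\xi_e=\langle\epsilon,e\rangle$. Define
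$$T_0=\Big(\sum_e(|\mu_e+\xi_e|-a-z)_+^2\Big)^{1/2},\qquad V=\mathbb ET_0^2 .$$
Both $T$ and $T_0$ are Euclidean distances from a coefficient vector to the same cube. Hence they are $1$-Lipschitz in $\epsilon$, and $|T-T_0|\le\|\Pi_A\epsilon\|$. By (14),
$$\sqrt V-1-\sqrt{r+1}\le\mathbb ET\le\sqrt V+\sqrt{r+1}.\tag{10}$$

**Lemma 7.** *If $\omega_\theta(A)\le\sqrt{u/|A|}$, then $A$ is rejected at level $u$ with probability at most $2e^{-\gamma(u)}$.*

*Proof.* By (12), $|\mu_e|\le\sqrt{2^{-m}|A|}\,\|\eta\|_\infty\le a$. By (15), $V\le2(r+1)2^m\bar\Phi(z)\le2(r+1)G$. So (10) gives $\mathbb ET+\sqrt{2G}\le4\sqrt{(r+1)G}$. By (14), depth $m$ causes a rejection with probability at most $e^{-\gamma(u)-m}$. Sum over $m$. $\square$

Next fix $t\in\mathcal U$, and put $b=4\sqrt t$. For $u\in\mathcal U$ with $u\ge t$, define
$$m_0=\log_2\frac ut,\qquad\chi(u,m)=\frac{\pi(u,m)}{\bar\Phi(z(u,m)-b)},\qquad\delta(u)=\frac1{128t}\sum_{m\ge m_0}\chi(u,m).$$
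A dyadic interval $Q\subseteq A$ is a *witness* for $(A,u)$ if
$$\|\Pi_Q\eta\|^2\ge M\max\{t,\ u|Q|/|A|\}.$$
Let $W(A,u)$ be the union of the witnesses. Call $(A,u)$ *heavy* if $|W(A,u)|\ge\delta(u)|A|$, and *light* otherwise. These notions do not depend on the noise.

**Lemma 8.** *If $(A,u)$ is heavy, then $A$ is rejected at level $u$ with probability at least $1-e^{-\gamma(u)}$.*

*Proof.* For $m>m_0$, let $W_m$ be the union of the witnesses of depth $m$. Let $W_{m_0}$ be the union of those of depth at most $m_0$. For some $m\ge m_0$, the fraction $d=|W_m|/|A|$ is at least $\chi(u,m)/(128t)$.

We use the test at depth $m'=m\wedge\log_2|A|$. Put $\tau=t2^{m-m'}$, so that $\tau\ge\max\{t,u2^{-m'}\}$. The maximal witnesses making up $W_m$ are disjoint, and their values $\|\Pi_Q\eta\|^2$ sum to at least $Mtd2^m$. Subdividing an interval can only increase this sum. Thus $W_m$ is a union of $d2^{m'}$ intervals of depth $m'$ whose coefficients satisfy $\sum\mu_e^2\ge M\tau d2^{m'}$.

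Call $\mu_e$ *large* if $|\mu_e|\ge2(a+b)$, where $a=a(u,m')\le2\beta\sqrt\tau$. On each of these intervals, the squares of the other coefficients sum to at most $4(r+1)(2\beta+4)^2\tau\le M\tau/2$. So the squares of the large coefficients sum to at least $Mtd2^m/2$.

If $\mu_e$ is large and $\xi_e\operatorname{sgn}\mu_e\ge z-b$, then $|\mu_e+\xi_e|-a-z\ge|\mu_e|/2$. Since $z$ and $G$ are nondecreasing in the depth,
$$V\ge\frac M8\,td2^m\,\bar\Phi(z(u,m')-b)\ge\frac M{1024}G(u,m)\ge64(r+1)G(u,m').$$
By (10), $\mathbb ET-\sqrt{2G}>4\sqrt{(r+1)G}$ at depth $m'$. Now apply (14). $\square$

**Stage 4: Bounding what the tests miss.** The integral test enters through the next lemma.

**Lemma 9.** *We have $\sum_{u\in\mathcal U,\,u\ge t}\delta(u)\mathbf 1\{\delta(u)>t/u\}\le C/H(t)$.*

*Proof.* If $z\le b$, then $\chi\le2\pi$. If $z>b$, then $\pi=\bar\Phi(z)$, and (15) gives
$$\chi\le e^{-bz/2}\le e^{-4t-z}\le e^{-4t}e^{-\sqrt{\log(1/\pi)}}.$$
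Since $m_0+1\le2\gamma(u)$, we have $\sum_{m\ge m_0}\pi(u,m)\le6t\gamma(u)/u$. Consequently,
$$\delta(u)\le\frac{\gamma(u)}{8u}+\delta'(u),\qquad\text{where}\quad\delta'(u)=e^{-4t}\sum_{m\ge m_0:\ \pi<1}e^{-\sqrt{\log(1/\pi)}}.$$

For $u\le tH(t)$, (8) gives $\gamma(u)/(8u)\le t/(2u)$. In this range, $\delta(u)>t/u$ therefore implies $\delta(u)\le2\delta'(u)$. For $u>tH(t)$, use $\gamma(u)/u\le2\int_u^{2u}\gamma(v)v^{-2}dv$ and (8): the terms $\gamma(u)/(8u)$ sum to at most $1/H(t)$. It remains to bound $\sum_u\delta'(u)$.

We claim that, for $0<x\le1/2$, at most $C\log(1/x)$ values $u\in\mathcal U$ satisfy $\gamma(u)\ge2xu$. If $u>4/x^2$, this inequality forces $g(u)\ge xu$, because $1+\log u\le2\sqrt u$. Let $u_1>4/x^2$ be the first such value, if there is one. Then $H(u_1)\ge2/x$. For $u\ge2u_1/x$ and $s=xu/2$, we have $s\ge u_1$ and so $u\le sH(s)$. Hence $g(u)\le s<xu$. All the values in question thus lie in $[1,4/x^2]\cup[u_1,2u_1/x)$, which proves the claim.

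Now $\pi(u,m_0+j)\le3t(1+j)2^{-j}\gamma(u)/u$, and $\gamma(u)/u\le4$. By the claim, for $k\ge1$ at most $C(k+t)^2$ pairs $(u,j)$ have $\pi\ge e^{-k}$. Therefore
$$\sum_u\delta'(u)\le Ce^{-4t}\sum_{k\ge1}(k+t)^2e^{-\sqrt{k-1}}\le Ce^{-t}\le C/H(t).\qquad\square$$

Let $J_i$ be the largest dyadic interval $J\ni i$ with $\omega_\theta(J)\le\sqrt{t/|J|}$. It exists because singletons qualify. Put $s_i=\sqrt{t/|J_i|}$. Then
$$s_i\le2\psi_i(\theta,t).\tag{11}$$
Indeed, any window $I=I(i,h)$ contains a dyadic $Q\ni i$ with $|Q|\ge|I|/4$. If $Q\subseteq J_i$, then $s_i\le2\sqrt{t/|I|}$. Otherwise $I$ contains the parent of $J_i$, and so $\omega_\theta(I)>s_i/\sqrt2$.

For dyadic $A\supseteq J_i$ and $u\in\mathcal U$, call $(A,u)$ *critical for $i$* if
$$u/|A|\ge t/|J_i|\qquad\text{and}\qquad|\theta_i-(\Pi_A\theta)_i|\ge\tfrac12C_1\sqrt{u/|A|}.$$

**Lemma 10.** *At most $Cn/H(t)$ points $i$ have a light critical pair.*

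*Proof.* Let $(A',u)$ be critical for $i$, and let $A\supseteq A'$ be dyadic. We first show that $J_i\subseteq W(A,u)$. With $\eta=\theta-\Pi_A\theta$,
$$\theta_i-(\Pi_{A'}\theta)_i=(\theta-\Pi_{J_i}\theta)_i+(\Pi_{J_i}\eta)_i-(\Pi_{A'}\eta)_i .$$
Suppose neither $J_i$ nor $A'$ is a witness for $(A,u)$. The numbers $t/|J_i|$, $t/|A'|$ and $u/|A|$ are all at most $u/|A'|$. By (3) and (12), the right side then has absolute value at most
$$(2\beta+2\beta\sqrt M)\sqrt{u/|A'|}<\tfrac12C_1\sqrt{u/|A'|}.$$
This contradicts criticality, so $J_i\subseteq W(A,u)$.

Now suppose also that $(A',u)$ is light. Taking $A=A'$ gives $t/u\le|J_i|/|A'|<\delta(u)$. Next take for $A$ the largest dyadic interval containing $A'$ with $(A,u)$ light. Then $i\in W(A,u)$. For fixed $u$ these maximal intervals are disjoint, so their sets $W(A,u)$ contain at most $n\delta(u)$ points in total. Sum over $u$ using Lemma 9. $\square$

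**Completing the proof of Theorem 1.** Let $i$ have no light critical pair. Consider three events.

1. $R(J_i)<t$. Lemma 7 applies to $J_i$ at every level $u\ge t$. By (9), this event fails with probability at most $4/H(t)$.
2. For every pair $(A,u)$ critical for $i$, the interval $A$ is rejected at level $u$. Each $u\ge t$ occurs in at most $1+\log_2u$ such pairs. By Lemma 8 and (9), this fails with probability at most $2/H(t)$.
3. $|(\Pi_A\epsilon)_i|\le2\beta s_i$ for all dyadic $A\supseteq J_i$. By (12), this fails with probability at most $\sum_{j\ge0}2\exp(-2^{j+1}t)\le C/H(t)$.

Suppose all three hold. Then every point of $B_{J_i}(i)$ lies within $(C_1+4\beta)s_i$ of $\theta_i$.

Consider a larger dyadic interval $A$. If $(A,t|A|/|J_i|)$ is not critical, then $|\theta_i-(\Pi_A\theta)_i|<C_1s_i/2$. Otherwise, let $u$ be the largest level at which $A$ is critical. Then
$$|\theta_i-(\Pi_A\theta)_i|<\tfrac12C_1\sqrt{2u/|A|}\le C_1\sqrt{R(A)/|A|}.$$
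In both cases, $\operatorname{dist}(\theta_i,B_A(i))\le(C_1+4\beta)s_i$.

If $x'$ is the nearest point to $x$ in a closed interval $B$, then $|x'-\theta_i|\le\max\{|x-\theta_i|,\operatorname{dist}(\theta_i,B)\}$. Applying this along the chain of intervals and using (11), we get
$$|\hat\theta_i-\theta_i|\le2(C_1+4\beta)\psi_i(\theta,t).$$
Together with Lemma 10, this bounds the left side of (2) by $C/H(t)$, with $K=C(r)$, for all $t\in\mathcal U$. Other values of $t$ are rounded up to $\mathcal U$.

For general $n$, cover $[n]$ by two intervals whose common length is a power of two exceeding $n/2$. Run the method on each, using the first estimate on the overlap. Restriction multiplies $\psi_i$ by at most $\sqrt2$. Thus $\kappa(H)\le1$ implies (2) with $K=C(r)$ and right side $C_2/H(t)$, where $C_2\ge1$ is absolute.

Finally, let $\kappa(H)$ be any finite number. Put $H_1=C_2H$, so that $\kappa(H_1)\le C_2\kappa(H)+\log C_2$. Let $\lambda=1+2\kappa(H_1)$. Define $H_2(t)=1$ for $t<\lambda$ and $H_2(t)=H_1(t/\lambda)$ for $t\ge\lambda$.

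For $t\ge\lambda$, a change of variable bounds the expression defining $\kappa(H_2)$ by $\kappa(H_1)/\lambda$. For $t<\lambda$, that expression equals
$$\frac1\lambda\int_1^\infty\frac{\log H_1(u)}{u^2}\,du\le\frac{\log H_1(H_1(1))+\kappa(H_1)}\lambda\le1 .$$
So $\kappa(H_2)\le1$. The estimator built from $H_2$ has error at most $C(r)\psi_i(\theta,\lambda t)$ outside an expected fraction $C_2/H_2(\lambda t)=1/H(t)$ of the points. Since $\lambda\le C(1+\kappa(H))$, part (b) follows. $\square$

### 3.1. Some properties of polynomials and Gaussian vectors

Inequality (3) is proved in [9, §3.1]. It also follows by rescaling $I$ to $[0,1]$: the normalized Gram matrices of the monomials converge to a positive definite matrix as $|I|\to\infty$, and short intervals are trivial. It implies $\|\Pi_Iv\|_\infty\le\beta\|v\|_\infty$. Subtracting a best polynomial approximation from $\theta$, and applying (3) to a column of $\Pi_I$, we obtain
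$$\|\theta-\Pi_I\theta\|_{\infty}\le2\beta\,\omega_\theta(I)\ \text{ on }I,\qquad(\Pi_I)_{ii}\le\beta^2/|I|.\tag{12}$$

For any event $E$, the Cauchy–Schwarz inequality applied to the Gaussian likelihood ratio gives
$$\mathbb P_{\theta'}(E)^2\le e^{\|\theta'-\theta\|^2}\,\mathbb P_\theta(E).\tag{13}$$

If $F$ is a $1$-Lipschitz function of a standard Gaussian vector, then [2, Theorems 3.20 and 5.6]
$$\operatorname{Var}F\le1,\qquad\mathbb P\big(\pm(F-\mathbb EF)\ge x\big)\le e^{-x^2/2}\quad(x\ge0).\tag{14}$$

Lastly, for a standard Gaussian variable $\xi$,
$$\begin{aligned}\mathbb E(|\xi|-z)_+^2&\le2\bar\Phi(z)&&(z\ge0),\\ \bar\Phi(z)&\le e^{-bz/2}\,\bar\Phi(z-b)&&(z\ge b\ge0),\\ \bar\Phi(z)&\ge e^{-z^2}&&(z\ge4).\end{aligned}\tag{15}$$
Write $\varphi$ for the Gaussian density. The first and third bounds follow from $\mathbb E(\xi-z)_+^2=(1+z^2)\bar\Phi(z)-z\varphi(z)$ and the Mills bounds $z\varphi(z)/(1+z^2)\le\bar\Phi(z)\le\varphi(z)/z$. For the second, integrate $\varphi(x+b)=\varphi(x)e^{-bx-b^2/2}$ over $x\ge z-b$.

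## 4. Proofs of the consequences

### 4.1. The half-exponential barrier

Suppose $H(t)/t$ is nondecreasing. For $x\ge1$ and $s=t\sqrt x$, we have $xtH(t)\le sH(s)$. Hence $g(xtH(t))\le\kappa_0t\sqrt x$, and
$$\kappa(H)=\sup_t\frac1t\int_1^\infty\frac{g(xtH(t))}{x^2}\,dx\le2\kappa_0(H).\tag{16}$$

*Proof of Corollary 2.* The identity $\mathsf E(\mathsf E(x))=e^x$ holds on $[0,1]$ by inspection, and it extends by the recursion. For $H(t)=\mathsf E(tv(t))$, it gives $\log H(tH(t))\ge tv(t)$. By Theorem 1(a), attainability forces $v$ to be bounded.

For the converse, use $\mathsf E'(e^x)=\mathsf E'(x)e^{\mathsf E(x)-x}$. By induction, $\mathsf E'$ is continuous, nondecreasing and at least $1$. It follows that $\mathsf E(t)/t=\exp(\mathsf E(\log t)-\log t)$ is nondecreasing for $t\ge1$. Since $\mathsf E'(e)>3$, for large $x$ we have $\mathsf E(x)\ge2x$, and hence $\mathsf E'(e^x)\ge e^x$. Thus, for large $t$,
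$$\frac{\mathsf E(et)}{\mathsf E(t)}\ge\exp\big(\mathsf E'(\log t)\big)\ge t,\qquad\text{so}\qquad\log\mathsf E(t\,\mathsf E(t))\le et .$$
Therefore $\kappa_0(\mathsf E)<\infty$. For a constant $D\ge1$, the profile $\mathsf E(Dt)$ has $\kappa_0\le D\kappa_0(\mathsf E)$. By (16) and Theorem 1(b) it is attainable, and so is every smaller profile. $\square$

### 4.2. Moments

*Proof of Corollary 3.* Let $X=|\hat\theta_i-\theta_i|/\psi_i(\theta,1)$, with $i$ uniform on $[n]$. The profile $H(t)=t^q$ has
$$\kappa(H)=\sup_t\frac{q\,(1+(q+1)\log t)}t\le2q^2 .$$
Theorem 1(b) gives an estimator with $\mathbb P(X>K\sqrt t)\le t^{-q}$ for all $t\ge1$, where $K\le C(r)q$. Integrating, $\mathbb EX^q\le2K^q$.

Conversely, suppose that for every $n$ some estimator has $\mathbb EX^q\le B^q$ for all $\theta$. Put $K=\max\{1,eB\}$ and $H(t)=e^qt^{q/2}$. Markov's inequality gives $\mathbb P(X>K\sqrt t)\le1/H(t)$. By Remark 6, $q^2/2\le\log H(H(1))\le CK^2$. The case $n=1$ is the estimation of one Gaussian mean, and gives $B\ge c$. Hence $B\ge cq$. $\square$

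### 4.3. The cost of a simultaneous guarantee

*Proof of Theorem 4.* (a) Put $\nu=2\alpha/(2\alpha+1)$. Fix a smooth $\phi:\mathbb R\to[0,1]$ that is supported in $[-1,1]$ and equals $1$ on $[-\frac12,\frac12]$. For an integer $w\ge1$, put $a=c(\alpha)L(w/n)^\alpha$. If $c(\alpha)$ is small enough, any sum of disjointly supported translates of $a\phi(nx/w)$ has Hölder coefficient at most $L$.

Take the largest $w$ with $2wa^2\le\nu\log n$. Then $w$ is of order $n^\nu(\log n)^{1-\nu}$. For large $n$ we have $4wa^2\ge\nu\log n$, and $a$ is of the order of the error claimed in the theorem. Put $N=2w\lceil8K^2/\nu\rceil$ and
$$f_n(x)=a\sum_{1\le j\le n/N-1}\phi\Big(\frac{nx-jN}w\Big).$$
Let $D_n$ consist of the integers within $w/2$ of one of the centres $jN$. For large $n$, $|D_n|\ge c(\alpha)n/K^2$. Also, $\theta_i=a$ on $D_n$.

Let $E_j$ be the event that $\hat\theta_i>a/2$ for some $i$ with $|i-jN|\le w/2$. If the $j$-th bump is deleted, the signal vanishes on $I(i,N/2)$ for all these $i$. Since $K\sqrt{\log n/N}\le a/2$, (4) shows that $E_j$ then has probability at most $n^{-2}$. The deleted bump has squared norm at most $\nu\log n$. So by (13), $E_j$ has probability at most $n^{-1+\nu/2}$ under $f_n$.

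The union of the events $E_j$ thus has probability at most $n^{\nu/2}/w$, which tends to zero. Outside this union, the error is at least $a/2$ throughout $D_n$.

(b) For $\Lambda\ge3$, define a profile by
$$\log H(t)=(\log\Lambda)\,\mathbf 1\{t\ge\log\Lambda\}+3(\log n)\,\mathbf 1\{t\ge\Lambda\log n\}.$$
The two terms contribute at most $1$ and $3$, respectively, to $\kappa(H)$. So $H$ is attainable with a constant $K_0=C(r)$. Take $\Lambda=(K/K_0)^2$. Then (2) at $t=\Lambda\log n$, with a union bound over $i$, gives (4). At $t=\log\Lambda$ it gives the second assertion. $\square$

## 5. Concluding remarks

**Beyond Gaussian noise.** Gaussian errors belong to the sub-Gaussian class of [9], so our lower bounds apply there. Our estimator, however, uses the exact Gaussian tail and the value of $\sigma$. We do not know whether the same profiles are attainable when the noise law is unknown.

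**Constants.** For profiles of irregular growth, the two parts of Theorem 1 leave a gap of $\log(2K)$ in the least value of $K^2$. This does not affect which profiles are attainable. The constants in §2.1 were chosen to simplify the proof, and a practical version would need calibration.
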